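# Computing the Repeated Median Line on the Word RAM Without Counting Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Theil–Sen estimator and Siegel's repeated median are two standard robust methods for fitting a line to $n$ points in the plane. The repeated median has the higher breakdown point and appears to be the harder to compute. Fast algorithms for both rest on counting the inversions of a permutation, for which the best published word RAM bound is $O(n\sqrt{\log n})$. We ask whether this counting is needed. For the Theil–Sen estimator it is, by a simple reduction. For the repeated median we show how to avoid it. We give a Las Vegas word RAM algorithm that finds the exact repeated median of any $n$ distinct points with $O(\log n)$-bit integer coordinates in $O(n\sqrt{\log\log n})$ expected time and linear space. For integer coordinates that fill a word of arbitrary length, the expected time is $n2^{O(\sqrt{\log\log n})}$. The previous bound was $O(n\log n)$. The algorithm relies on a structure theorem: in every permutation, with few exceptions, the elements that take part in nearly the same number of inversions are clustered at every scale.

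**Key Words.** Repeated median estimator, Robust line fitting, Inversions, Word RAM, Randomized algorithms.

## 1. Introduction

A single bad observation can carry a least squares line arbitrarily far from the rest of the data. *Robust estimators* are designed to withstand many such observations. They are commonly compared by their *breakdown point*, roughly the smallest fraction of the data that must be corrupted to make the estimate arbitrarily bad. One expects to pay for a higher breakdown point with more computation.

This paper concerns two classical estimators. In defining them, we take the median of $m$ values to be the value of rank $\lceil m/2\rceil$, and we give vertical lines slope $+\infty$.

**Theil–Sen estimator:** The fitted slope is the median of all $\binom n2$ pairwise slopes [19], [16]. The breakdown point is about 29.3%. Cole *et al.* [5] compute this slope in $O(n\log n)$ time, and simpler randomized algorithms appear in [13] and [6]. For integer data, Chan and Pătraşcu [4] obtain $O(n\sqrt{\log n})$ expected time on the word RAM, as an application of their algorithm for counting inversions.

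**RM estimator:** For each data point $p_i=(x_i,y_i)$, let $\theta_i$ be the median of the $n-1$ slopes from $p_i$ to the other points. Siegel's *repeated median* (RM) slope $\theta^*$ is the median of the $\theta_i$ [17]. The intercept is the median of the values $y_i-\theta^*x_i$, and takes linear time once $\theta^*$ is known. The breakdown point is 50%. Stein and Werman [18] find $\theta^*$ in $O(n\log^2 n)$ time. Matoušek, Mount, and Netanyahu [14] achieve $O(n\log n)$ expected time, the best published bound that we know of. They also give a practical variant, which is implemented in [15].

Both problems lead to inversions. A trial slope orders the points by their residuals, and comparing this order with the order by $x$-coordinate gives a permutation. Call the number of inversions in which an element takes part its *degree*. The trial slope is tested against the Theil–Sen slope by computing the sum of the degrees. In [14] it is tested against the RM slope by computing every degree.

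Either computation counts the inversions. Kempa and Kociumaka [10] have shown that any improvement on $O(n\sqrt{\log n})$ for that task would carry over to a basic dictionary matching problem, so this bound looks like a natural barrier for both estimators.

However, the RM test only compares each degree with a threshold, and the threshold is the same for all elements. *Does the repeated median require counting inversions at all?* Approximate degrees do not settle the matter, since all $n$ degrees may lie at the threshold. Nevertheless, we show that the counting can be avoided.

We use the word RAM with word length at least $\log n$, the usual arithmetic and bitwise operations, and random bits. Logarithms are binary. We allow arbitrary ranks: $\theta_i$ is the $k$th smallest slope at $p_i$, and $\theta^*$ is the $k'$th smallest of the $\theta_i$, for given $k$ and $k'$. No general position is assumed, and expectations refer only to the algorithm's random choices.

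**THEOREM 1.1.** *Given $n$ distinct points with coordinates in $\{0,\dots,U-1\}$, a Las Vegas word RAM algorithm computes $\theta^*$ exactly*

(a) *in $O(n\sqrt{\log\log n})$ expected time and $O(n)$ space, if $U=n^{O(1)}$;*

(b) *in $n2^{O(\sqrt{\log\log n})}$ expected time, for any $U$ such that a coordinate fits in a word.*

Both bounds are $O(n\log^\varepsilon n)$ for every fixed $\varepsilon>0$. In contrast, the Theil–Sen slope is at least as hard as counting inversions, even in the setting of part (a) (Proposition 5.1). Thus, unless inversions can also be counted in $O(n\sqrt{\log\log n})$ expected time, the more robust estimator is the cheaper one. The main step is the following.

**THEOREM 1.2.** *Given a permutation of $n$ elements and an integer $k$, we can determine for every element whether its degree is less than, equal to, or greater than $k$. This takes $O(n\sqrt{\log\log n})$ time and $O(n)$ space, deterministically, on the word RAM.*

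The idea is that the elements with degree close to $k$ cannot be scattered. In the diagram of the permutation they behave like points on a small number of curves (Theorem 3.1). A quadtree can follow these curves in linear total time, down to a scale at which the remaining work can be packed into machine words.

Several of our tools are borrowed. The outer search is the interval contraction of [14], which uses the sampling method of Floyd and Rivest [8]. Lemma 2.2 applies the finite-precision point location idea of Chan and Pătraşcu [2], and Lemma 4.2 is their packed counting technique [4] with the parameters that we need. Splitting a dominance count into a grid part, a column part, and a row part is standard; see [1]. The proof of Theorem 3.1 combines pair counting in the style of Kővári, Sós, and Turán [11] with the covering argument of the Hardy–Littlewood maximal inequality. We know of no earlier form of that theorem, although permutations with all degrees equal have been studied for fixed degree [7].

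Section 2 reduces Theorem 1.1 to Theorem 1.2. Section 3 proves the structure theorem, and Section 4 uses it to prove Theorem 1.2. Section 5 gives the comparison with the Theil–Sen estimator and two further consequences. Section 6 lists open questions.

## 2. The Algorithm

In this section we prove Theorem 1.1, assuming Theorem 1.2. In all algorithms we take $n$ to exceed a suitable constant. We begin with the sampling fact that drives the search.

**LEMMA 2.1.** *Let $\Theta$ be a multiset of $M$ ordered values, let $1\le j\le M$, and let $q$ be a positive integer. Draw $q^3$ elements of $\Theta$ uniformly with replacement. Let $\theta_{\rm lo}$ and $\theta_{\rm hi}$ be the sample elements of ranks*

$$k_{\rm lo}=\lfloor q^3j/M\rfloor-q^2,\qquad k_{\rm hi}=\lceil q^3j/M\rceil+q^2,$$

*where a rank that is out of range gives a sentinel below or above all values. With probability at least $1-2e^{-2q}$, the $j$th smallest element of $\Theta$ lies in $[\theta_{\rm lo},\theta_{\rm hi}]$, and at most $5M/q$ elements lie strictly between $\theta_{\rm lo}$ and $\theta_{\rm hi}$.*

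PROOF: Number the elements $1,\dots,M$ in sorted order, and let $F(z)$ be the number of draws among the first $z$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], with the stated probability $|F(z)-q^3z/M|\le q^2$ for all $z$. Assume that this holds.

Let $z_{\rm lo}$ and $z_{\rm hi}$ be the numbers of the two chosen elements, with $0$ and $M+1$ for sentinels. Since $F(j)\ge k_{\rm lo}$ and $F(j-1)<k_{\rm hi}$, we have $z_{\rm lo}\le j\le z_{\rm hi}$. Since $F(z_{\rm lo})\ge k_{\rm lo}$ and $F(z_{\rm hi}-1)<k_{\rm hi}$, we also have

$$q^3(z_{\rm hi}-1-z_{\rm lo})/M\le k_{\rm hi}-k_{\rm lo}+2q^2\le 5q^2.\qquad\square$$

Let $r=\lfloor n^{1/8}/3\rfloor$ and $q=\lfloor r^{1/3}\rfloor$. The algorithm keeps a set $\Gamma$ of candidate indices and a rank $j$, such that $\theta^*$ is the $j$th smallest member of $\{\theta_i: i\in\Gamma\}$.

(1) Set $\Gamma:=\{1,\dots,n\}$ and $j:=k'$.

(2) While $|\Gamma|>r$, perform the following stage.

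- (2a) Draw $q^3$ indices from $\Gamma$ and compute their values $\theta_i$.
- (2b) Select $\theta_{\rm lo}$ and $\theta_{\rm hi}$ from these values as in Lemma 2.1.
- (2c) Compare every $\theta_i$ with $\theta_{\rm lo}$ and with $\theta_{\rm hi}$. This splits $\Gamma$ into at most five groups.
- (2d) Find the group that contains rank $j$. If its values equal $\theta_{\rm lo}$ or $\theta_{\rm hi}$, return that value. Otherwise replace $\Gamma$ by this group, and subtract from $j$ the sizes of the lower groups.

(3) Compute $\theta_i$ for all $i\in\Gamma$ and return the $j$th smallest.

The answer is always correct. By Lemma 2.1, each stage has probability at least $1/2$ of either stopping or shrinking $\Gamma$ by a factor of at least $q/5=n^{\Omega(1)}$. The expected number of stages is therefore $O(1)$. Apart from linear-time work, it remains to implement the comparisons in step (2c) and the evaluations in steps (2a) and (3).

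**2.1. *Comparing All Medians with One Slope.*** Let $\theta=u/v$ be a finite slope, where $u$ and $v>0$ are integers of $O(\log U)$ bits. Put $\rho_i=vy_i-ux_i$. Order the points lexicographically, once by $(x_i,y_i)$ and once by $(\rho_i,-x_i)$.

If $x_i<x_j$, the two orders disagree on $p_i$ and $p_j$ exactly when $\rho_j\le\rho_i$, that is, when the slope of $p_ip_j$ is at most $\theta$. If $x_i=x_j$, the orders agree. Hence the degree of $p_i$ in the resulting permutation is the number of its slopes that are at most $\theta$. So $\theta_i\le\theta$ if and only if this degree is at least $k$.

Using $(\rho_i,x_i)$ as the second key decides in the same way whether $\theta_i<\theta$. For the slope $+\infty$, note that $\theta_i<+\infty$ if and only if $\theta_i\le U$.

Step (2c) thus needs $O(1)$ sorts and $O(1)$ applications of Theorem 1.2. In case (a), radix sort takes linear time. In case (b), we use the $O(n\sqrt{\log\log n})$ expected-time integer sorting algorithm of Han and Thorup [9].

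**2.2. *Evaluating a Sample of Medians.*** The range searching structures used for this task in [14] take $O(n\log n)$ time to build. We use one batch of point location queries instead. Write $\tau=n$ in case (a) and $\tau=n2^{O(\sqrt{\log\log n})}$ in case (b).

**LEMMA 2.2.** *Suppose that we are given at most $\mu=\lceil n^{1/8}\rceil$ lines, each passing through two data points or passing vertically through one. In $O(\tau)$ expected time we can partition the data into $O(\mu^5)$ classes, so that within a class all points have the same position (on the line, or on a given side) relative to each line. In case (a) the space is $O(n)$.*

PROOF: Consider case (a), and regard the nonvertical lines as linear functions $\psi_i$. As *breakpoints* take the abscissas of the vertical lines and the zeros of all nonconstant functions of the form

$$\mu(\psi_j-\psi_i)-z(\psi_{i'}-\psi_i),\qquad z\in\{0,1,\dots,\mu\}.$$

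A *slab* is a breakpoint or a maximal open interval free of breakpoints. There are $O(\mu^4)$ slabs, and we assign the data points to them after sorting by $x$.

Each of the displayed functions has constant sign in a slab. Taking $z=0$ shows that the order of the lines is constant there, including ties. Identify tied lines, and renumber the lines in increasing order. A class will consist of the points of one slab that have the same position in this order.

For $i<i'$, define the *bucket* of a height $y\in[\psi_i(x),\psi_{i'}(x)]$ to be

$$\left\lfloor \mu\,\frac{y-\psi_i(x)}{\psi_{i'}(x)-\psi_i(x)}\right\rfloor .$$

The bucket of each line $\psi_j$ with $i\le j\le i'$ is constant in the slab. For every slab, pair $i<i'$, and bucket, we tabulate the lowest and highest of these lines in the bucket. For an empty bucket we tabulate the two lines between which it falls. There are $O(\mu^7)$ entries, and they take $O(\mu^8)=O(n)$ time to compute.

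To locate $(x,y)$, first compare it with the lowest and highest lines. Suppose now that $\psi_i(x)<y<\psi_{i'}(x)$, and look up the bucket of $y$. Either the position of the point is determined, or the point lies strictly between the lowest and highest lines of its bucket. In the latter case we continue with that pair, whose gap at $x$ is smaller by a factor of at least $\mu$.

Each $\psi_i(x)$ is a fraction with denominator at most $U$ and absolute value at most $U^2$. Nonzero gaps therefore lie between $U^{-2}$ and $2U^2$. The search ends after $O(1+\log U/\log\mu)=O(1)$ steps.

In case (b), use only the vertical lines and the breakpoints with $z=0$, and apply the following result of Chan and Pătraşcu [3]. Given $m$ disjoint segments that cross a vertical slab and $n'$ points in the slab, with integer coordinates of $O(1)$ words, the segment immediately below each point can be found in $n'2^{O(\sqrt{\log\log m})}+O(m)$ time.

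To obtain integer segments, clip the lines to the range of abscissas of the data points in the slab. If this range is a single value, use horizontal segments. Multiply all ordinates by $2U^2$ and round the endpoints down. The segments remain disjoint, and every point that is not on a line stays on the same side of it. A constant number of exact comparisons per point then gives its position. $\square$

**LEMMA 2.3.** *The values $\theta_i$ for any $r$ indices can be computed in $O(\tau)$ expected time, and in case (a) in $O(n)$ space.*

PROOF: For each given index $i$, apply Lemma 2.1 to the $n-1$ slopes at $p_i$, with rank $k$ and with $r$ in place of $q$. This gives two pivots. Draw the vertical line through $p_i$ and the lines through $p_i$ whose slopes are the finite pivots. Apply Lemma 2.2 to these at most $3r$ lines.

For $p_j\ne p_i$, the comparisons between the slope of $p_ip_j$ and the pivots of $i$ depend only on the class of $p_j$. By testing one representative of each class, we count the slopes at $p_i$ that are below, equal to, and above each pivot. Over all $i$ this takes $O(r\mu^5)=O(n)$ time.

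The counts show whether the conclusion of Lemma 2.1 holds for every $i$. If it does not, which has probability at most $2re^{-2r}<1/2$, we start again. If it does, each $\theta_i$ is either a pivot or an element of known rank among at most $5n/r$ slopes. We list these slopes from their classes and select, in $O(n)$ total time. $\square$

This completes the reduction of Theorem 1.1 to Theorem 1.2.

## 3. Points of Nearly Equal Degree

In this section $n\ge4$ is a power of two and $k$ is an integer. We represent a permutation by its diagram $S\subset\{0,\dots,n-1\}^2$, which has one point at each abscissa and one at each ordinate. For a region $Q$, let $|Q|$ denote the number of points of $S$ in $Q$. For integers $0\le a,b\le n$, put

$$D(a,b)=\bigl|[0,a)\times[0,b)\bigr|,\qquad f(a,b)=a+b-2D(a,b)-k .$$

A point $p=(a,b)\in S$ has $a-D(a,b)$ points above it to the left and $b-D(a,b)$ points below it to the right. So $f(p)$ is the degree of $p$ minus $k$.

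A unit step in either coordinate changes $f$ by $\pm1$. Hence

$$|f(a,b)-f(a',b')|\le|a-a'|+|b-b'|. \tag{3.1}$$

Moreover, for $a\le a'$ and $b\le b'$,

$$[f(a',b)-f(a,b)]-[f(a',b')-f(a,b')]=2\,\bigl|[a,a')\times[b,b')\bigr|. \tag{3.2}$$

Thus the points of $S$ bend $f$ where they lie. This makes it difficult for many of them to share a level of $f$.

Let $s\le n$ be a power of two. Cut $[0,n)^2$ into vertical strips of width $s$, the *$s$-columns*, and into horizontal strips of height $s$, the *$s$-rows*. Each strip contains exactly $s$ points. An *$s$-cell* is the intersection of an $s$-column and an $s$-row.

The *spread* of a point $p\in S$ at scale $s$ is $K_s(p)=s/|C|$, where $C$ is the $s$-cell that contains $p$. It equals $1$ for the identity permutation, and is typically about $\min(s,n/s)$ for a random one. We call $p$ *$s$-critical* if $|f(p)|\le8s$.

**THEOREM 3.1.** *For $\log n\le t\le n$ there is a number $K=2^{O(\sqrt{\log n\,\log t})}$, depending only on $n$ and $t$, with the following property. For every permutation, every $k$, and every power of two $s\le n$, at most $n/t$ of the $s$-critical points have $K_s(p)>K$.*

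We prove this by comparing two scales at a time. Fix powers of two $s$ and $R\ge2$ with $Rs\le n$, and fix $\lambda\ge100\log n$. In the next two lemmas, *columns*, *rows*, and *small cells* are those of scale $s$, and *large cells* are those of scale $Rs$. A large cell $C$ is *light* if $1\le|C|\le s$.

Let $a_X$ denote the left boundary of a column $X$, and let $b_C$ denote the bottom boundary of a large cell $C$. Two columns $X$ and $X'$ that cross $C$ are *tied in $C$* if

$$|f(a_X,b_C)-f(a_{X'},b_C)|\le22s .$$

Let $N(C,X)$ be the number of columns tied with $X$ in $C$, including $X$ itself. The first lemma says that a column usually has many ties only if it holds more than its share of the points of $C$.

**LEMMA 3.2.** *All but at most $3n/\lambda$ of the points in light cells satisfy*

$$N(C,X)\le\lambda^3R\,\frac{|C\cap X|}{|C|}, \tag{3.3}$$

*where $C$ is the large cell and $X$ is the column containing the point.*

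PROOF: Let $X$ and $X'$ be columns in the same $Rs$-column. Let $T(X,X')$ be the block of consecutive columns from one to the other, inclusive, and let $d(X,X')$ be the number of columns in it. We claim that

$$\sum_C|C\cap T(X,X')|\le24s, \tag{3.4}$$

where the sum is over the light cells in which $X$ and $X'$ are tied.

Say $a_X\le a_{X'}$, and let $C_1$ and $C_2$ be the lowest and highest such cells. By (3.2), the rectangle $[a_X,a_{X'})\times[b_{C_1},b_{C_2})$ contains at most $(22s+22s)/2=22s$ points. Every other point counted in (3.4) lies in $C_2$ or in $X'$, and each of these contains at most $s$ points. This proves the claim.

Now let $C$ be light. Call a block $T$ of $d$ consecutive columns crossing $C$ *sparse* if $|C\cap T|<d|C|/(\lambda R)$. Choose a minimal family of sparse blocks whose union is the union of all sparse blocks. No column lies in three members of this family, so the members have at most $2R$ columns in total, counted with multiplicity. Hence at most $2|C|/\lambda$ points of $C$ lie in sparse blocks. Over all light cells, we discard at most $2n/\lambda$ points for this reason.

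Call a pair $(C,X)$ *good* if $C$ is light, $X$ crosses $C$, and $X$ lies in no sparse block of $C$. For a good pair and any column $X'$ crossing $C$,

$$\frac{|C|}{R}\le\lambda\,\frac{|C\cap T(X,X')|}{d(X,X')} .$$

Sum this over all good pairs $(C,X)$ and all $X'$ tied with $X$ in $C$, and apply (3.4) to each ordered pair $(X,X')$. There are $n/s$ choices of $X$, and each value of $d(X,X')$ arises from at most two columns $X'$. Therefore

$$\sum_{(C,X)\text{ good}}\frac{N(C,X)\,|C|}{R}\;\le\;\frac ns\cdot2\sum_{d=1}^{R}\frac{24\lambda s}{d}\;\le\;96\lambda n\log n\;\le\;\lambda^2n .$$

If a good pair violates (3.3), then $|C\cap X|<\lambda^{-3}N(C,X)|C|/R$. Such pairs therefore account for at most $n/\lambda$ further points. $\square$

For an arbitrary set of points, passing to the finer scale may multiply the spread by as much as $R$. The second lemma shows that for most critical points of large spread the factor is only $\lambda^4$.

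**LEMMA 3.3.** *All but at most $9n/\lambda$ of the $s$-critical points satisfy*

$$K_s(p)\le\max\bigl(\lambda R^2,\ \lambda^4K_{Rs}(p)\bigr).$$

PROOF: First let $C$ be a large cell with $|C|>s$. Those of its $R^2$ small cells that have fewer than $s/(\lambda R^2)$ points contain fewer than $s/\lambda<|C|/\lambda$ points in total. Every other point of $C$ has $K_s(p)\le\lambda R^2$. Cells of this kind thus contribute at most $n/\lambda$ exceptions.

Now let $C$ be light, and let $Y$ be a row crossing $C$, with bottom boundary $b$. Suppose that two small cells $X\cap Y$ and $X'\cap Y$ of $C$ both contain $s$-critical points. By (3.1), both $|f(a_X,b)|$ and $|f(a_{X'},b)|$ are at most $10s$. By (3.2),

$$|f(a_X,b_C)-f(a_{X'},b_C)|\le20s+2|C|\le22s .$$

So $X$ and $X'$ are tied in $C$.

Let $\nu$ be the number of small cells in $C\cap Y$ that contain an $s$-critical point. We have just shown that $\nu\le N(C,X)$ whenever $X\cap Y$ is one of them. Those among these $\nu$ cells that have fewer than $|C\cap Y|/(\lambda\nu)$ points contain at most $|C\cap Y|/\lambda$ points in total. Discard these points, which number at most $n/\lambda$ over all $C$ and $Y$. Discard also the exceptions of Lemma 3.2.

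For each remaining $s$-critical point in a light cell $C$, with column $X$ and row $Y$, we obtain

$$|X\cap Y|\;\ge\;\frac{|C\cap Y|}{\lambda N(C,X)}\;\ge\;\frac{|C|}{\lambda^4R}\cdot\frac{|C\cap Y|}{|C\cap X|}.$$

The definition of $f$ is symmetric in the two coordinates. After discarding another $4n/\lambda$ points at most, the same bound therefore holds with the last fraction inverted.

One of these two fractions is at least $1$. Hence $|X\cap Y|\ge|C|/(\lambda^4R)$, which says that $K_s(p)\le\lambda^4K_{Rs}(p)$. The total number of exceptions is at most $(1+4+4)n/\lambda$. $\square$

PROOF OF THEOREM 3.1: Put

$$\lambda=100\,t\log n,\qquad R=2^{\lceil\sqrt{\log n\log t}\,\rceil},\qquad J=\lceil\log n/\log R\rceil,\qquad K=R^2\lambda^{4J}.$$

Since $\log\lambda=O(\log t)$, $J\le1+\sqrt{\log n/\log t}$, and $t\le n$, we have $\log K=O(\sqrt{\log n\log t})$.

Descend from scale $n$ to scale $s$ in at most $J$ steps, each dividing the scale by a power of two between $2$ and $R$. Apply Lemma 3.3 to each step. An $s$-critical point is also critical at every larger scale, and there are at most $9nJ/\lambda\le n/t$ exceptions in all.

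Every point has spread $1$ at scale $n$. By induction, every $s$-critical point that is not an exception has spread at most $R^2\lambda^{4j}$ after $j$ steps. $\square$

## 4. Comparing All Degrees with a Threshold

We now prove Theorem 1.2. Appending fixed points creates no inversions, so we may assume that $n$ is a power of two. We may also assume that $0\le k\le n$. The task is to find the sign of $f$ at every point of $S$.

Let $K$ be given by Theorem 3.1 with $t=\log^3n$. Call a point *exceptional* if, for some power of two $s<n$, it is $s$-critical and has $K_s(p)>K$. There are at most $n/\log^2n$ exceptional points. They are used only in the analysis.

Let $\ell=\lfloor\sqrt{\log n}\rfloor$, and let $\sigma$ be the least power of $2^\ell$ with $\sigma\ge K^2\log n$. Then

$$\log\sigma=O(\sqrt{\log n\,\log\log n}),$$

and $\sigma<n$ for large $n$. A coarse phase handles the scales from $n$ down to $\sigma$, and a fine phase handles the rest.

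**4.1. *The Coarse Phase.*** We maintain a collection of disjoint *current* cells that cover $S$. Each is either *active* or *retired*. The *corner* of a cell means its lower left corner.

(1) Let the whole square be the only current cell, and make it active.

(2) For $s=n/2,n/4,\dots,\sigma$, do the following.

- (2a) Replace each active cell by its nonempty quadrants, which are $s$-cells.
- (2b) Compute $D$, and hence $f$, at the corner of each new cell.
- (2c) If $|f|\ge2s$ at the corner of a new cell, retire the cell and report the sign of this value for all its points. Otherwise make the cell active.

The reported signs are correct by (3.1).

The parent of a new $s$-cell has side $2s$ and satisfies $|f|<4s$ at its corner. By (3.1) again, all points of the new cell are $s$-critical. Call the cell *rich* if it has at least $s/K$ points, and *poor* otherwise. Then every point of a poor cell is exceptional.

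**LEMMA 4.1.** *The coarse phase can be performed in $O(n)$ time and space.*

PROOF: First radix sort the points by the key obtained by interleaving the bits of their two coordinates. The keys are formed by table lookup in $O(n)$ total time. Every cell now occupies a contiguous subarray, and its quadrants can be found by binary search.

When a cell $W$ is retired, we make two sorted arrays of its points, one for each coordinate. If $W$ is rich and has side $s\ge\sigma\ge K^2$, then $|W|\ge\sqrt s$. Two radix passes on the coordinates relative to its corner then take $O(|W|)$ time. If $W$ is poor, we use mergesort. Retired cells are disjoint, and poor cells contain only exceptional points. All this sorting therefore takes $O(n)$ time.

After the iteration for $s$, every current cell has side at least $s$. For each $s$-column $X$ we keep a list of the nonempty sets $S\cap W\cap X$, where $W$ ranges over the current cells from bottom to top. We call these sets *pieces*, and store their sizes. A piece of a retired cell is represented as a subarray of the array sorted by abscissa. An active cell is a single piece. We keep the analogous lists for the $s$-rows.

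To pass from $2s$ to $s$, scan the list of each $2s$-column and build the lists of its left and right halves. A piece of a retired cell splits into at most two pieces, and an active cell splits into at most four. Either split takes $O(\log n)$ time by binary search.

Suppose that the scan reaches an active cell $C$ with corner $(a,b)$. Every other current cell that meets this $2s$-column lies entirely below or entirely above $C$. So the total size of the left list at this moment is

$$\bigl|[a,a+s)\times[0,b)\bigr|=D(a+s,b)-D(a,b).$$

Since $D(a,b)$ is known, we obtain $D(a+s,b)$. The scan of the rows likewise gives $D(a,b+s)$. Finally,

$$D(a+s,b+s)=D(a+s,b)+D(a,b+s)-D(a,b)+\bigl|[a,a+s)\times[b,b+s)\bigr|,$$

and the last term is the size of a quadrant of $C$. This implements step (2b).

It remains to count the pieces at scale $s$. A rich current cell $W$ of side $s'$ meets $s'/s\le K|W|/s$ of the $s$-columns. A poor current cell has at most $|W|$ pieces. The column lists therefore hold at most $Kn/s+n/\log^2n$ pieces, and so do the row lists. The time for all scans is

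$$O(\log n)\sum_{s}\left(\frac{Kn}{s}+\frac n{\log^2n}\right)=O\!\left(\frac{Kn\log n}{\sigma}+n\right)=O(n),$$

where $s$ ranges over the powers of two from $\sigma$ to $n$. Only the lists of two consecutive scales are stored at any time, so the space is $O(n)$. $\square$

**4.2. *The Fine Phase.*** The points still undecided lie in active $\sigma$-cells, at whose corners $D$ is known. We compute their degrees exactly, by the following form of the method of [4].

**LEMMA 4.2.** *Given $n/\sigma$ permutations of $\{0,\dots,\sigma-1\}$, we can find for every entry the number of smaller entries that precede it in its permutation, in $O(n\log\sigma/\ell)$ time and $O(n)$ space.*

PROOF: Write the entries with $(\log\sigma)/\ell$ digits of $\ell$ bits each. We count each pair of entries at the most significant digit in which they differ. It suffices to process each digit position in $O(n)$ time.

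For a given position, a *group* consists of the entries of one permutation that agree in all higher digits, listed in their original order. The size of each group is a multiple of $2^\ell$. The groups for the next position are obtained by a stable bucket sort in linear time. Within each group we must count, for every entry, the earlier entries with a smaller current digit.

Cut the group into blocks of $2^\ell$ consecutive entries. A running histogram of the digits, with prefix sums recomputed after each block, counts the pairs from different blocks. This takes $O(2^\ell)$ time per block.

Within a block, represent each entry by a record of $3\ell$ bits, holding its digit, its position, and a counter. Pack $\lfloor\ell/6\rfloor$ records into each word, using at most $\frac12\log n$ bits. Process the $\ell$ bits of the digit from the highest to the lowest, starting with the whole block as a single list. In each list, every record with current bit $1$ adds to its counter the number of earlier records with current bit $0$. The list is then split stably according to that bit.

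One table lookup performs these operations on a whole word of records. The table is indexed by the word, its number of records, the bit position, and the number of zeros seen so far in the list. It has $O(\sqrt n\,\ell^22^\ell)$ entries and is built once, in $o(n)$ time. The two outputs are appended to their lists by shifts.

A list of $m$ records thus costs $O(1+m/\ell)$. Fewer than $2^\ell$ lists are processed in a block, and their total length is $\ell2^\ell$. The block therefore takes $O(2^\ell)$ time, including unpacking the counters. $\square$

Let $p=(a,b)$ be a point in an active $\sigma$-cell with corner $(a_0,b_0)$. Then

$$D(a,b)=D(a_0,b_0)+\bigl|[a_0,a)\times[0,b)\bigr|+\bigl|[0,a_0)\times[b_0,b)\bigr| .$$

To get the second term, list the points of each $\sigma$-column from left to right and replace them by the ranks of their ordinates within the column. The second term is the number of smaller entries that precede $p$.

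To get the third term, list the points $(a',b')$ of each $\sigma$-row from bottom to top and replace them by their ranks within the row under the key $(\lfloor a'/\sigma\rfloor,-b')$. An earlier point has smaller rank than $p$ exactly when it lies in an earlier $\sigma$-column. So the third term is again the number of smaller entries that precede $p$.

Radix sort prepares all these permutations in $O(n)$ time. Two applications of Lemma 4.2 then give $f(p)$ for every undecided point in time

$$O(n\log\sigma/\ell)=O(n\sqrt{\log\log n}).$$

Together with Lemma 4.1, this proves Theorem 1.2, and hence Theorem 1.1.

## 5. Consequences

We first show that the Theil–Sen estimator cannot avoid counting inversions. The reduction is elementary and may be folklore.

**PROPOSITION 5.1.** *Counting the inversions of a permutation of $m$ elements reduces in $O(m)$ time to one computation of the Theil–Sen slope of $5m$ points with $O(\log m)$-bit integer coordinates.*

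PROOF: Let $\pi$ be a permutation of $\{0,\dots,m-1\}$ with $I$ inversions. Take the following three groups of points, translated to have nonnegative coordinates:

- $(0,-i)$, for $0\le i<2m$;
- $(1,2mi)$, for $0\le i<2m$;
- $\bigl(2+i,\,-4m^3(m-\pi(i))\bigr)$, for $0\le i<m$.

The slopes between the first two groups are $0,1,\dots,4m^2-1$, once each. The slopes within either of these groups are $+\infty$. The $4m^2$ slopes from these groups to the third are negative. Within the third group, each inversion gives a negative slope, and every other pair gives a slope greater than $4m^2$.

Thus exactly $4m^2+I$ slopes are negative. The median has rank $4m^2+h$, where $h=\lceil(9m^2-5m)/4\rceil$. Since $0\le I\le\binom m2$, we have $1\le h-I\le4m^2$. The median slope is therefore $h-I-1$, which determines $I$. $\square$

The same contrast appears for permutations themselves. Finding the mean degree is equivalent to counting the inversions, whereas the median degree can be found as follows.

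**COROLLARY 5.2.** *The median, or any other order statistic, of the degrees of a permutation can be found in $O(n\sqrt{\log\log n})$ expected time on the word RAM.*

PROOF: Run the algorithm of Section 2 with the degrees in place of the values $\theta_i$. Theorem 1.2 implements step (2c). To evaluate the degrees of $r$ points, draw the horizontal and vertical lines through them. In $O(n)$ time, count the points of $S$ in each of the $O(r^2)$ resulting boxes. Prefix sums then give $D$ at the $r$ points. $\square$

The structure theorem also has an enumerative consequence. Some total number of inversions is shared by at least $n!/n^2=2^{\Omega(n\log n)}$ permutations. A common degree is far more restrictive.

**COROLLARY 5.3.** *At most $2^{O(n\sqrt{\log n\log\log n})}$ permutations of $n$ elements have all degrees equal.*

PROOF: Let $k$ be the common degree. Append fixed points to make $n$ a power of two, and take $K$ and $\sigma$ as in Section 4. All original points are $\sigma$-critical. By Theorem 3.1, all but at most $n/\log^3n$ of them lie in $\sigma$-cells with at least $\sigma/K$ points.

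Each $\sigma$-column has at most $K$ such cells, and all of them can be listed in $O((Kn/\sigma)\log n)=O(n)$ bits. For each abscissa in turn, we can then describe a point in a listed cell by $\log K+\log\sigma+O(1)$ bits, and any other original point by $\log n+O(1)$ bits. The description has $O(n\sqrt{\log n\log\log n})$ bits and determines the permutation. $\square$

## 6. Conclusions

We have shown that the repeated median of integer points can be computed exactly without computing the inversion counts by which it is usually tested. The main features of the result are these:

- For $O(\log n)$-bit coordinates, the word RAM algorithm uses $O(n\sqrt{\log\log n})$ expected time and linear space on every input. It handles arbitrary inner and outer ranks, collinear points, and equal abscissas.
- The comparison of all inner medians with a trial slope is deterministic once the points are sorted. Random sampling is used to choose the trial slopes.
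- The same bound for the Theil–Sen estimator would give the same bound for counting inversions. This separation is conditional, since no superlinear word RAM lower bound is known for that problem.
- The improvement is asymptotic. The constants are large, the algorithm has not been implemented, and we claim nothing new for the algebraic decision tree model.

We did not reach linear time. In case (a) of Theorem 1.1, every step except the fine phase is already linear. Linear expected time would follow if Theorem 3.1 held for $t=\log^3n$ with $K=2^{O(\sqrt{\log n})}$, and we do not know the true order of $K$. Two related questions also remain. Can the bound of case (a) be achieved for every word length? Is the number of permutations with all degrees equal only exponential in $n$?
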